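# Exceptional Families and Half-Lines. Solvability for δ-Pseudomonotone Completely Continuous Fields on Unbounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which unbounded closed convex subsets of a Hilbert space can carry an exceptional family of elements for a δ-pseudomonotone completely continuous field. They are exactly the sets containing a half-line. On every other set, the variational inequality defined by such a field has a non-empty compact solution set. More generally, Crouzeix's finite-dimensional recession criterion holds for pseudomonotone completely continuous fields on arbitrary closed convex sets. For monotone completely continuous fields, the directions of an exceptional family have norm convergent subsequences. Finally, a closed convex subset of any Banach space has the approximate fixed point property for nonexpansive mappings if and only if all its completely continuous nonexpansive self-mappings have fixed points. This remains true for nonexpansive $k$-set contractions with $k<1$, but not for nonexpansive condensing mappings.

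**Key words:** Variational inequalities, Exceptional family of elements, δ-pseudomonotone operators, Recession cone, Approximate fixed point property

## 1. Introduction

Exceptional families of elements were introduced for complementarity problems in [9], and were adapted to variational inequalities in Hilbert spaces in [10]. In [8], Isac gave one definition which covers both problems. He proved that a completely continuous field on an unbounded closed convex set has either a solution or an exceptional family. He also introduced the δ-pseudomonotone mappings.

In these papers one looks for *mappings* without exceptional families. We ask the corresponding question about *sets*: on which unbounded closed convex sets can a δ-pseudomonotone completely continuous field have an exceptional family at all?

In finite dimensions this is possible on every unbounded closed convex set, since such a set contains a half-line. In infinite dimensions there are unbounded closed convex sets without half-lines, for example the set of probability densities in $L^2(0,1)$. Neither hypothesis on the mapping distinguishes these sets when taken alone. By Ray's theorem [14], every unbounded closed convex set carries an unsolvable variational inequality with a monotone Lipschitz mapping. It also carries one with a completely continuous field. We will show that under the two hypotheses together, an exceptional family forces a half-line.

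The difficulty is a familiar one in recession analysis: the directions $x_n/\|x_n\|$ of an unbounded sequence may converge weakly to zero. It is usually excluded by a compactness assumption on such sequences, as in [1, 2]. For the same reason, the extension by He [7] of Crouzeix's criterion [4] assumes that the barrier cone of the set has an interior point. This excludes $\ell^2$, its positive cone, and every unbounded set without half-lines. The results of [3, 5] use coercivity conditions instead. We will prove that for the fields considered in [8] the difficulty does not occur, whatever the set. Since no regularity of the function δ is assumed, the proof uses Baire's theorem.

Sections 3 and 4 contain these results. In Section 5 we obtain norm convergence of directions for monotone fields, and we show that it can fail for pseudomonotone fields.

Section 6 treats the fixed point form of the question in an arbitrary Banach space. Reich [15] and Shafrir [17] described the convex sets on which every nonexpansive self-mapping has approximate fixed points. These points may go to infinity, so compactness on bounded sets does not directly give a fixed point. We will show that for a completely continuous mapping on such a set they must remain bounded.

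## 2. Preliminaries

In Sections 2–5, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space and $\Omega\subset H$ is an unbounded closed convex set. We write $P_\Omega$ for the projection, $N_\Omega(x)$ for the normal cone, and $\rho=\|P_\Omega(0)\|$. The recession cone
$$\Omega_\infty=\{u\in H \mid x+tu\in\Omega \text{ for all } x\in\Omega,\ t\ge 0\}$$
is closed and convex. It is different from $\{0\}$ exactly when $\Omega$ contains a half-line.

If $x_n\in\Omega$ and $\|x_n\|\to\infty$, then every weak limit of a subsequence of $x_n/\|x_n\|$ belongs to $\Omega_\infty$. For fixed $a$, the difference between $x_n/\|x_n\|$ and $(x_n-a)/\|x_n-a\|$ tends to zero in norm.

A mapping is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets. A *completely continuous field* is a mapping $f=I-T$ with $T:H\to H$ completely continuous. We consider the problem
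$$VI(f,\Omega):\quad \text{find } x\in\Omega \text{ such that } \langle f(x),y-x\rangle\ge0 \text{ for all } y\in\Omega .$$
Its solution set $S(f,\Omega)$ is the set of fixed points of $P_\Omega\circ(I-f)$. Following [4], we use the cone
$$R(f,\Omega)=\{u\in\Omega_\infty\mid \langle f(y),u\rangle\le0 \text{ for all } y\in\Omega\}.$$

**Definition 2.1** ([8, Definition 6.1]). A family $\{x_r\}_{r>\rho}\subset\Omega$ is an *exceptional family of elements* (EFE) for $f$ with respect to $\Omega$ if:

(1) $\|x_r\|\to\infty$ as $r\to\infty$,

(2) for each $r$ there is $\mu_r>0$ such that $-f(x_r)-\mu_rx_r\in N_\Omega(x_r)$.

An EFE satisfies
$$\langle f(x_r),x_r-y\rangle\le-\mu_r\langle x_r,x_r-y\rangle<0\quad\text{for } y\in\Omega,\ \|y\|<\|x_r\|. \tag{2.1}$$

**Theorem 2.2** (Isac). *If $f$ is a completely continuous field, then $VI(f,\Omega)$ has a solution or $f$ has an EFE with respect to $\Omega$.*

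*Proof.* See [8, Theorem 5.1 and Proposition 6.1]. □

The mapping $f$ is *monotone* on $\Omega$ if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in\Omega$. Consider also the implications
$$\langle f(x),x-y\rangle\le0\ \Longrightarrow\ \langle f(y),x-y\rangle\le0, \tag{2.2}$$
$$\langle f(x),x-y\rangle<0\ \Longrightarrow\ \langle f(y),x-y\rangle\le0. \tag{2.3}$$
The mapping is *pseudomonotone* on $\Omega$ if (2.2) holds for all $x,y\in\Omega$, and *quasimonotone* if (2.3) does.

**Definition 2.3.** The mapping $f$ is *δ-pseudomonotone* on $\Omega$ if for each $y\in\Omega$ there is $\delta(y)>0$ such that (2.2) holds for all $x\in\Omega$ with $\|x\|>\delta(y)$. It is *δ-quasimonotone* if the same is true with (2.3) in place of (2.2).

The first notion is [8, Definition 7.1]. The second is implied by each of the other four. Below, these properties and the notion of EFE always refer to $\Omega$.

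## 3. Exceptional families and recession directions

For $a\in\Omega$ we consider the Harker–Pang set (see [8, Definition 6.4])
$$\Omega(a)=\{x\in\Omega\mid\langle f(x),x-a\rangle<0\}.$$
We put $E(a)=\Omega(a)\cup S(f,\Omega)$ if $f$ is δ-pseudomonotone, and $E(a)=\Omega(a)$ otherwise.

**Lemma 3.1.** *Let $f=I-T$ be a δ-quasimonotone completely continuous field. There is a dense relatively open set $U\subset\Omega$ with the following property. For each $a\in U$ there is a weakly compact set $W$, with $0\notin W$, which contains $(x-a)/\|x-a\|$ for all $x\in E(a)$ of sufficiently large norm.*

*Proof.* If $f$ is δ-pseudomonotone we choose δ for (2.2), and otherwise for (2.3). Let
$$D_m=\{y\in\Omega\mid\delta(y)\le m\},\qquad m=1,2,\dots$$
These sets cover the complete metric space $\Omega$. By Baire's theorem, the union $U$ of the interiors in $\Omega$ of the sets $\overline{D_m}$ is dense.

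Let $a\in U$. Choose $m$ and $\varepsilon>0$ such that
$$B=\{y\in\Omega\mid\|y-a\|\le\varepsilon\}\subset\overline{D_m}.$$
Take $x\in E(a)$ with $\|x\|>\max\{m,\|a\|+\varepsilon\}$. Put $u=(x-a)/\|x-a\|$ and $y=a+\varepsilon u$. Then $y\in B$, and $x-y$ is a positive multiple of $u$. Choose $y_i\in D_m$ with $y_i\to y$.

If $x\in\Omega(a)$, then $\langle f(x),x-y\rangle<0$, so $\langle f(x),x-y_i\rangle<0$ for large $i$. Otherwise $f$ is δ-pseudomonotone and $x$ is a solution, so $\langle f(x),x-y_i\rangle\le0$ for all $i$. Since $\|x\|>\delta(y_i)$, in both cases $\langle f(y_i),x-y_i\rangle\le0$ for large $i$. By continuity $\langle f(y),u\rangle\le0$, that is,
$$\langle T(y)-a,u\rangle\ge\varepsilon .$$

Let $w_1,\dots,w_p$ be an $\varepsilon/2$-net of the relatively compact set $T(B)-a$. It does not depend on $x$. The last inequality shows that $u$ belongs to
$$W=\bigcup_{j=1}^p\{v\in H\mid \|v\|\le1,\ \langle w_j,v\rangle\ge\varepsilon/2\}.$$
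This set is weakly compact and does not contain $0$. □

**Theorem 3.2.** *Let $f$ be a δ-quasimonotone completely continuous field with an EFE $\{x_r\}$. If $r_n\to\infty$ and $x_{r_n}/\|x_{r_n}\|$ converges weakly to $u$, then $u\ne0$ and $u\in R(f,\Omega)$.*

*Proof.* Take $a$ and $W$ as in Lemma 3.1. By (2.1), $x_{r_n}\in\Omega(a)$ for large $n$. Hence $u\in W\cap\Omega_\infty$, and $u\neq0$.

For fixed $y\in\Omega$, (2.1) and (2.3) give $\langle f(y),x_{r_n}-y\rangle\le0$ for large $n$. Dividing by $\|x_{r_n}\|$ and passing to the limit, we obtain $\langle f(y),u\rangle\le0$. □

The same lemma gives the weak Karamardian condition of [8] with a *finite* set of test points.

**Theorem 3.3** (Existence theorem). *Let $f$ be a δ-quasimonotone completely continuous field with $R(f,\Omega)=\{0\}$. Then:*

(i) *there is a finite set $D\subset\Omega$ such that $\max_{y\in D}\langle f(x),x-y\rangle\ge0$ for all $x\in\Omega$ of sufficiently large norm,*

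(ii) *$f$ is without EFE, and $VI(f,\Omega)$ has a solution,*

(iii) *if $f$ is δ-pseudomonotone, then $S(f,\Omega)$ is compact.*

*Proof.* Take $a$ and $W$ as in Lemma 3.1. The weakly compact set $W\cap\Omega_\infty$ does not meet $R(f,\Omega)$. So it is covered by the weakly open sets $\{u\mid\langle f(y),u\rangle>0\}$, $y\in\Omega$. Choose a finite set $D\subset\Omega$, containing $a$, such that the sets with $y\in D$ already cover it.

Suppose that (i) fails for this $D$, or that $f$ is δ-pseudomonotone and $S(f,\Omega)$ is unbounded. In the first case there are $x_n\in\Omega$ with $\|x_n\|\to\infty$ and $\langle f(x_n),x_n-y\rangle<0$ for all $y\in D$. In the second case we take solutions $x_n$ with $\|x_n\|\to\infty$.

In both cases $x_n\in E(a)$, and $\langle f(y),x_n-y\rangle\le0$ for all $y\in D$ and all large $n$. A subsequence of $(x_n-a)/\|x_n-a\|$ therefore converges weakly to some $u\in W\cap\Omega_\infty$ with $\langle f(y),u\rangle\le0$ for all $y\in D$. This contradicts the choice of $D$.

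So (i) holds, and (ii) follows from (i), (2.1) and Theorem 2.2. In (iii), the set $S=S(f,\Omega)$ is closed and, as just shown, bounded. Since $S=P_\Omega(T(S))$, it is compact. □

**Theorem 3.4.** *Let $f$ be a δ-pseudomonotone completely continuous field. Then $R(f,\Omega)=\{0\}$ if and only if $f$ is without EFE and $S(f,\Omega)$ is bounded.*

*Proof.* One implication is contained in Theorem 3.3. For the other, suppose that $0\ne u\in R(f,\Omega)$ and that all solutions have norm at most $r_0$, where $r_0\ge\rho$. We construct an EFE.

Fix $r>r_0$ and let $\Omega_r=\{x\in\Omega\mid\|x\|\le r\}$. By Schauder's theorem there are points
$$z_n=P_{\Omega_r}\big(T(z_n)+u/n\big),$$
and $z_n$ solves $VI(f-u/n,\Omega_r)$. If $\|z_n\|<r$, then $z_n+tu\in\Omega_r$ for small $t>0$. This gives $\langle f(z_n),u\rangle\ge\|u\|^2/n>0$, which is impossible. Hence $\|z_n\|=r$.

Since $T$ is completely continuous, a subsequence of $\{z_n\}$ converges to a solution $x_r$ of $VI(f,\Omega_r)$ with $\|x_r\|=r$. The set $\Omega$ meets the open ball of radius $r$, so the sum rule for normal cones gives
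$$-f(x_r)\in N_\Omega(x_r)+\mu_rx_r\quad\text{for some }\mu_r\ge0.$$
Because $x_r\notin S(f,\Omega)$, we have $\mu_r>0$. Thus $\{x_{r+r_0}\}_{r>\rho}$ is an EFE. □

In finite dimensions the next statement is Crouzeix's criterion [4].

**Corollary 3.5.** *Let $f$ be a pseudomonotone completely continuous field. Then $S(f,\Omega)$ is non-empty and bounded if and only if $R(f,\Omega)=\{0\}$. In this case it is compact.*

*Proof.* If $x_*$ is a solution, then pseudomonotonicity gives $\langle f(x),x-x_*\rangle\ge0$ for all $x\in\Omega$. By (2.1), $f$ is then without EFE. Now apply Theorems 3.3 and 3.4. □

**Remark 3.6.** The corollary fails for general monotone mappings. On $\Omega=\ell^2$, the mapping $f(x)=((x_n-1)/n)_{n\ge1}$ has $R(f,\Omega)=\{0\}$ and has no zero.

It also fails for δ-pseudomonotone fields. On $\Omega=[0,\infty[$, the mapping $f(x)=-x$ is δ-pseudomonotone with $\delta(y)=y+1$. Here $S(f,\Omega)=\{0\}$, $R(f,\Omega)=\Omega$, and $x_r=r$ is an EFE.

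This second example shows that [8, Theorem 7.2] requires the implication which is actually used in its proof: for $\|x\|>\delta(y)$, $\langle f(y),x-y\rangle\ge0$ implies $\langle f(x),x-y\rangle\ge0$. Mappings with this property are also δ-quasimonotone, so Theorem 3.2 and Theorem 3.3 (i), (ii) apply to them.

## 4. Convex sets without exceptional families

We can now answer the question of the Introduction.

**Theorem 4.1.** *For an unbounded closed convex set $\Omega\subset H$, the following are equivalent:*

(i) *$\Omega$ contains no half-line,*

(ii) *for every δ-quasimonotone completely continuous field, $\Omega(a)$ is bounded for all $a$ in a dense relatively open subset of $\Omega$,*

(iii) *every δ-quasimonotone completely continuous field is without EFE,*

(iv) *$S(f,\Omega)$ is non-empty and compact for every δ-pseudomonotone completely continuous field $f$,*

(v) *$VI(f,\Omega)$ has a solution for every monotone completely continuous field $f$.*

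*If these properties fail, then some monotone completely continuous field has an EFE.*

*Proof.* Assume (i), and take $a\in U$ and $W$ as in Lemma 3.1. If $\Omega(a)$ were unbounded, a weak limit of directions would lie in $W\cap\Omega_\infty=\emptyset$. So (ii) holds.

By (2.1), (ii) implies (iii). By Theorem 2.2, (iii) implies (v). By Theorem 3.3, (i) implies (iv), and clearly (iv) implies (v).

Finally, suppose that $\Omega_\infty$ contains a unit vector $u$. The completely continuous field
$$f(x)=x-(1+\langle x,u\rangle)u$$
is monotone, and $\langle f(x),(x+u)-x\rangle=-1$ for all $x\in\Omega$. So (v) fails, and $f$ has an EFE by Theorem 2.2. □

**Remark 4.2.** Both hypotheses on the mapping are needed, on every unbounded $\Omega$. Ray [14] proved that there is a nonexpansive mapping $G:\Omega\to\Omega$ without fixed points. Then $f=I-G\circ P_\Omega$ is monotone and Lipschitz, and $S(f,\Omega)=\emptyset$.

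On the other hand, by the uniform boundedness principle there is a unit vector $v$ such that $\langle v,\cdot\rangle$ is unbounded above on $\Omega$. So there is a polygonal path $\gamma:[0,\infty[\to\Omega$ with $\langle v,\gamma(t)\rangle\ge t+1$. The completely continuous field $f(x)=x-\gamma(\|x\|)$ has $S(f,\Omega)=\emptyset$.

## 5. Monotone fields. Norm convergence of directions

For monotone fields, the weak limit in Theorem 3.2 is a limit in norm.

**Theorem 5.1.** *Let $f=I-T$ be a monotone completely continuous field and let $M\ge0$. Let $x_n\in\Omega$ satisfy $\|x_n\|\to\infty$ and*
$$\langle f(x_n),x_n-y\rangle\le M\|x_n-y\|\quad\text{for all } y\in\Omega \text{ with } \|y\|<\|x_n\|. \tag{5.1}$$
*Then every weakly convergent subsequence of $x_n/\|x_n\|$ converges in norm.*

Condition (5.1) holds with $M=0$ along an EFE. It also holds for solutions of the problems $VI(f-q_n,\Omega)$ with $\|q_n\|\le M$.

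*Proof.* Fix $a\in\Omega$ and put $u_n=(x_n-a)/\|x_n-a\|$. We may suppose that $u_n$ converges weakly to $u\in\Omega_\infty$. It is enough to prove that $\sigma=1-\|u\|^2$ is zero.

Fix $s>0$. For large $n$, the point $y_n=a+su_n+su$ belongs to $\Omega$. Along a subsequence $T(y_n)$ converges, so for some $g\in H$ we have
$$\|f(y_n)-g-s(u_n-u)\|\to0 .$$
Consequently $\langle f(y_n),u\rangle\to\langle g,u\rangle$ and $\langle f(y_n),u_n\rangle\to\langle g,u\rangle+s\sigma$.

Monotonicity and (5.1) give $\langle f(y_n),x_n-y_n\rangle\le M\|x_n-y_n\|$ for large $n$. Dividing by $\|x_n-a\|$ and passing to the limit, we obtain
$$\langle g,u\rangle+s\sigma\le M .$$
Monotonicity at $y_n$ and $a$ gives $\langle f(y_n)-f(a),u_n+u\rangle\ge0$, and therefore
$$2\langle g,u\rangle+s\sigma\ge-2\|f(a)\| .$$
Eliminating $g$, we get $s\sigma\le2M+2\|f(a)\|$. Since $s$ is arbitrary, $\sigma=0$. □

**Proposition 5.2.** *On $\Omega=H=\mathbb R\oplus\ell^2$ there is a pseudomonotone completely continuous field with an EFE such that $x_r/\|x_r\|$ has no norm cluster point as $r\to\infty$.*

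*Proof.* Let $\{e_n\}_{n\ge1}$ be the usual basis of $\ell^2$. Define $\eta:\mathbb R\to\ell^2$ by $\eta(t)=0$ for $t\le0$, by $\eta(2^n)=2^ne_n/6$ for $n\ge1$, and by linear interpolation. Its Lipschitz constant is less than $1/2$. For $x=(s,y)$ put
$$g_t(x)=t-s+\sqrt{1+\|y-\eta(t)\|^2}.$$
Each $g_t$ is convex, smooth and $\sqrt2$-Lipschitz, and $g_{t'}-g_t\ge(t'-t)/2$ for $t'>t$. So the equation $g_t(x)=0$ has a unique root $\tau=\tau(x)$, which is a Lipschitz function of $x$. Define
$$f(x)=\big(\tau-s,\ y-\eta(\tau)\big)=(s-\tau)\,\nabla g_t(x)\big|_{t=\tau},$$
and note that $s-\tau\ge1$. The mapping $x-f(x)=(2s-\tau,\eta(\tau))$ is completely continuous.

Suppose that $\langle f(x),x-x'\rangle\le0$. By convexity $g_{\tau(x)}(x')\ge0$. Hence $\tau(x')\le\tau(x)$ and $g_{\tau(x')}(x)\le0$. Using convexity again, we get $\langle f(x'),x-x'\rangle\le0$. So $f$ is pseudomonotone.

For $r>0$, let $x_r=(s,y)$ be the point of least norm in $\{g_r\le0\}$. Since $g_r(0)>0$, we have $\tau(x_r)=r$, and the multiplier rule gives $f(x_r)=-\mu_rx_r$ with $\mu_r>0$. Thus
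$$(1-\mu_r)s=r,\qquad(1+\mu_r)y=\eta(r),\qquad\mu_r^2\,(s^2-\|y\|^2)=1 .$$
Here $s>r$ and $\|y\|\le r/2$. So $\{x_r\}$ is an EFE, $\mu_r\to0$, and $x_r/r-(1,\eta(r)/r)\to0$ in norm.

For $2^n\le r\le2^{n+1}$, the vector $6\eta(r)/r$ is a convex combination of $e_n$ and $e_{n+1}$. It tends weakly to zero and has norm between $1/\sqrt2$ and $1$. The conclusion follows. □

## 6. Nonexpansive mappings in Banach spaces

If $T$ is nonexpansive and maps $\Omega$ into itself, then $I-T$ is monotone and the solutions of $VI(I-T,\Omega)$ are the fixed points of $T$. In this form our question has a meaning in any Banach space.

Let $C$ be a non-empty closed convex subset of a real Banach space $X$. It has the *approximate fixed point property* (AFPP) if $\inf_{x\in C}\|x-T(x)\|=0$ for every nonexpansive $T:C\to C$.

Let $\alpha$ denote Kuratowski's measure of noncompactness. A continuous mapping $T$ is a *$k$-set contraction* if $\alpha(T(B))\le k\alpha(B)$ for all bounded $B\subset C$. The case $k=0$ is complete continuity. The mapping is *condensing* if $\alpha(T(B))<\alpha(B)$ for all bounded $B$ with $\alpha(B)>0$.

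**Definition 6.1.** A functional $\varphi\in X^*$ with $\|\varphi\|\le1$ is an *escape functional* for $C$ if there are $z_m\in C$ with $\|z_m\|\to\infty$ and $\varphi(z_m)/\|z_m\|\to1$.

The next lemma is essentially due to Shafrir [17]. We include a proof because we need the complete continuity of the mapping in (ii).

**Lemma 6.2.** *Suppose that $0\in C$.*

(i) *If $C$ does not have the AFPP, then it has an escape functional.*

(ii) *If $C$ has an escape functional, then there is a completely continuous nonexpansive mapping $G:C\to C$ with $\|G(x)\|\ge\|x\|+1$ for all $x\in C$.*

*Proof.* (i) Let $T:C\to C$ be nonexpansive with $d=\inf_x\|x-T(x)\|>0$. By the theorem of Kohlberg and Neyman [12], there is $\varphi$ of norm one with
$$\lim_m\varphi(T^m(0))/m=\lim_m\|T^m(0)\|/m=d.$$
This $\varphi$ is an escape functional.

(ii) Put $p_0=0$. Given $p_i\in C$, we have $\varphi(z_m-p_i)/\|z_m-p_i\|\to1$. So on some segment $[p_i,z_m]$ there is a point $p_{i+1}$ with
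$$\|p_{i+1}-p_i\|=1,\qquad\varphi(p_{i+1}-p_i)\ge1-2^{-i-1}.$$
The polygonal path $\gamma$ with $\gamma(i)=p_i$ is 1-Lipschitz and satisfies $\varphi(\gamma(t))\ge t-1$. Take $G(x)=\gamma(\|x\|+2)$. □

The following lemma plays the role of Lemma 3.1. It gives an escape functional without the assumption $d>0$.

**Lemma 6.3.** *Suppose that $0\in C$, and let $T:C\to C$ be a nonexpansive $k$-set contraction with $k<1$. Let $x_n\in C$ satisfy $\|x_n\|\to\infty$ and $\|x_n-T(x_n)\|\le M$. Choose $\varphi_n\in X^*$ with $\|\varphi_n\|=1$ and $\varphi_n(x_n)=\|x_n\|$. Then every weak-star cluster point $\varphi$ of $\{\varphi_n\}$ is an escape functional for $C$. In particular $\|\varphi\|=1$.*

*Proof.* Let $\mathcal U$ be a free ultrafilter along which $\varphi_n\to\varphi$ in the weak-star topology. Fix an integer $m$ so large that $2m^2k^m<1$. For $\|x_n\|\ge m^2$, put $y_n=m^2x_n/\|x_n\|\in C$. We have
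$$\|x_n-T^m(y_n)\|\le\|x_n-T^m(x_n)\|+\|x_n-y_n\|\le mM+\|x_n\|-m^2 .$$
Applying $\varphi_n$, and using also $\|T^m(0)\|\le m\|T(0)\|$, we obtain
$$\varphi_n(T^m(y_n))\ge m^2-mM,\qquad\|T^m(y_n)\|\le m^2+m\|T(0)\| .$$

The set of all the points $T^m(y_n)$ has measure of noncompactness at most $2m^2k^m<1$. So it is covered by finitely many sets of diameter at most $1$. One of them contains $T^m(y_n)$ for all $n$ in some $A\in\mathcal U$. Let $z_m$ be one of the points $T^m(y_n)$, $n\in A$. Then $\varphi_n(z_m)\ge m^2-mM-1$ for every $n\in A$, and hence
$$m^2-mM-1\le\varphi(z_m)\le\|z_m\|\le m^2+m\|T(0)\| .$$
It remains to let $m\to\infty$. □

**Theorem 6.4.** *For a non-empty closed convex subset $C$ of a Banach space, the following are equivalent:*

(i) *$C$ has the AFPP,*

(ii) *for every nonexpansive $k$-set contraction $T:C\to C$ with $k<1$, all the sets $\{x\in C\mid\|x-T(x)\|\le M\}$ are bounded, and the set of fixed points is non-empty and compact,*

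(iii) *every completely continuous nonexpansive mapping $T:C\to C$ has a fixed point.*

*Proof.* After a translation, $0\in C$. Assume (i). By Lemma 6.2 (ii), $C$ has no escape functional. By Lemma 6.3 and the weak-star compactness of the dual ball, the sets in (ii) are bounded.

By (i) there is a sequence with $\|x_n-T(x_n)\|\to0$. Every such sequence is bounded and satisfies
$$\alpha(\{x_n\})=\alpha(\{T(x_n)\})\le k\,\alpha(\{x_n\}).$$
So it has a subsequence converging to a fixed point. This proves (ii).

Clearly (ii) implies (iii). If (i) fails, then the two parts of Lemma 6.2 show that (iii) fails. □

**Corollary 6.5.** (i) *Every infinite-dimensional Banach space contains an unbounded closed convex set on which every completely continuous nonexpansive self-mapping has a fixed point.*

(ii) *In a reflexive space, a non-empty closed convex set has this fixed point property if and only if it contains no half-line.*

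*Proof.* Matoušková and Reich [13] proved that every infinite-dimensional Banach space contains an unbounded closed convex set with the AFPP. Reich [15] proved that in a reflexive space the AFPP is equivalent to the absence of half-lines. Apply Theorem 6.4. □

Without complete continuity, statement (i) is false in Hilbert spaces [14] and in $c_0$ [6]. An unbounded closed convex set with the fixed point property for all nonexpansive mappings was recently constructed in a renorming of $\ell^2$ [11].

**Corollary 6.6.** *Let $X$ be uniformly convex and uniformly smooth, and let $T:C\to C$ be a nonexpansive $k$-set contraction with $k<1$. If $x_n\in C$, $\|x_n\|\to\infty$ and $\{x_n-T(x_n)\}$ is bounded, then $x_n/\|x_n\|$ has a norm convergent subsequence.*

*Proof.* We may suppose that $0\in C$. A subsequence of the functionals $\varphi_n$ of Lemma 6.3 converges weakly to some $\varphi$, and $\|\varphi\|=1$. Since $X^*$ is uniformly convex, it converges in norm. Along this subsequence $\varphi(x_n/\|x_n\|)\to1$. By the uniform convexity of $X$, the directions form a Cauchy sequence. □

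The corollary applies to every subsequence of an orbit which tends to infinity. For general nonexpansive mappings in Hilbert space, normalized orbits can converge weakly without converging in norm [16].

We now show that the constant $k<1$ in Theorem 6.4 cannot be allowed to depend on the bounded set.

**Proposition 6.7.** *In the space $c$ of convergent sequences there are a closed convex set $C$ with the AFPP and a mapping $T:C\to C$ without fixed points whose Lipschitz constant on each bounded set is less than $1$. In particular, $T$ is nonexpansive and condensing.*

*Proof.* For $x=(x_n)_{n\ge1}\in c$ put $\psi(x)=\sum_n2^{-n}x_n$, and let
$$C=\{x\in c\mid0\le x_n\le2^n\text{ for all }n,\ \ \lim_n x_n\le\psi(x)\}.$$
Every $\varphi\in c^*$ has the form $\varphi(x)=b\lim_n x_n+\sum_n b_nx_n$ with $(b_n)\in\ell^1$. For $x\in C$ we therefore have
$$|\varphi(x)|\le\sum_n\big(|b_n|+2^{-n}|b|\big)\min\{2^n,\|x\|\}.$$
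By dominated convergence, the right side is $o(\|x\|)$ as $\|x\|\to\infty$. So $C$ has no escape functional, and it has the AFPP by Lemma 6.2 (i).

For $t\ge0$ put $h(t)=t+4^{-2t-1}$. Its derivative $h'(t)=1-16^{-t}\ln2$ is increasing, with values in $]0,1[$. Define
$$T(x)_n=\min\{2^n,\ h(x_n)+2^{-n}\}.$$
On $\{x\in C\mid\|x\|\le s\}$, this mapping has Lipschitz constant at most $h'(s)<1$. Also $x_n\le T(x)_n\le2^n$ and $\lim_n T(x)_n=h(\lim_n x_n)$.

Let $x\in C$ and $p=\psi(x)$. There is an index $j\le2p+1$ with $x_j\le2^{j-1}$, since otherwise $\psi(x)>(\lfloor2p\rfloor+1)/2>p$. For this index, $T(x)_j\ge x_j+2^{-j}$. Hence
$$\psi(T(x))\ge p+4^{-j}\ge h(p)\ge h(\lim_n x_n)=\lim_n T(x)_n ,$$
and $T(x)\in C$. A fixed point would satisfy $x_n=2^n$ for all $n$, which is impossible in $c$. □

## 7. Comments and open problems

For a δ-quasimonotone completely continuous field, the second case of Isac's alternative always produces a non-zero vector of $R(f,\Omega)$. So the finite-dimensional recession test gives solvability in every Hilbert space, with no additional assumption on the closed convex set. Two questions remain.

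(I) In which Banach spaces does the AFPP of a closed convex set imply that every condensing nonexpansive self-mapping has a fixed point? By Proposition 6.7, the space $c$ is not one of them.

(II) Is the set $U$ of Lemma 3.1 needed in Theorem 4.1 (ii), or is $\Omega(a)$ bounded for every $a\in\Omega$ when $\Omega$ contains no half-line?
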